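\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\uN}{\underline{\mathcal N}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cm}{C_{\mathrm{marg}}}
\newcommand{\Cs}{C_{\mathrm{strat}}}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Optimal Algorithms for Budgeted\\
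Multiple Play Bandits with Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the budgeted multiple-play bandit of Luedtke, Kaufmann and Chambaz, the
rewards of one round may be dependent, yet the regret constant given there as
optimal involves only their marginal distributions. We show that this constant
can be beaten and we determine the best one. The joint distribution is unknown
and arbitrary, with marginals in a one-parameter exponential family or supported
on $[0,1]$. One algorithm attains our lower bound on every instance, thick
margins included, under a soft or a hard budget. Under the soft budget, the new
constant never exceeds the earlier one, and their ratio can be arbitrarily small.
We also give a criterion for strict improvement and, for Bernoulli rewards, a
polynomial-time stratified version of KL-UCB that improves on the earlier
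constant.
\end{abstract}

\section{Introduction}

An agent facing a stochastic bandit must keep drawing arms that look bad until
she has enough evidence to rule them out. \citet{LR85} and \citet{BK96} computed
the price of this evidence. The regret of a uniformly efficient algorithm grows
at least like a constant times $\log T$, and each suboptimal arm contributes its
gap divided by a Kullback--Leibler divergence. Index policies such as KL-UCB pay
exactly this price, for exponential families \citep{Cappe13} and for general
bounded rewards \citep{GHMS22}.

Applications such as online advertising call for several arms per round.
\citet{AVW87} extended the lower bound to a fixed number of plays, and
\citet{KHN15} matched it with Thompson sampling. \citet{LKC19}, henceforth LKC,
gave each arm a cost and replaced the number of plays by a bound on the expected
spending in each round. Their main theorems state that KL-UCB and Thompson
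sampling have regret $(\Cm+o(1))\log T$, even when several arms are tied at the
decision boundary, and that no uniformly efficient algorithm does better. The
constant $\Cm$, recalled in \eqref{eq:Cm}, is a function of the marginal reward
distributions.

Rewards collected in the same round are often dependent: advertisements on one
page are seen by the same user. The model of LKC explicitly allows this.
Dependence does not change the expected gain of any action, but it changes what
can be learned. The optimal arms are observed at no regret, so their joint
distribution is soon known accurately. They can then serve as control variates
for a suboptimal arm drawn alongside them. Suboptimal arms can also inform on one
another.

In this paper we determine how much regret can be saved in this way when nothing
is known about the dependence. Our contributions are as follows.
\begin{itemize}
\item We identify a constant $C^\star$ such that every uniformly efficient
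algorithm has regret at least $(C^\star-o(1))\log T$ (Theorem~\ref{thm:lb}). We
give an algorithm with regret $(C^\star+o(1))\log T$ on every instance
(Theorem~\ref{thm:main}). This covers all the reward classes of LKC, as well as
bounded rewards with infinite support. It also covers the hard budget
constraint, which they set aside.
\item Under their soft constraint, $C^\star\le\Cm$, with equality for independent
arms (Theorem~\ref{thm:compare}). For Bernoulli rewards with unit costs and no
outside option, equality holds \emph{if and only if} each suboptimal arm is
independent of the vector of the other rewards. The ratio $C^\star/\Cm$ can be
arbitrarily small. The lower bound of LKC is thus correct for independent arms
but fails under their weaker assumption.
\item For Bernoulli rewards, a stratified KL-UCB obtains in polynomial time the
saving that is due to the optimal arms (Theorem~\ref{thm:strat}). Up to a bounded
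term per arm, its constant is $\Cm$ with each variance replaced by a residual
variance (Proposition~\ref{prop:var}).
\end{itemize}
All our regret bounds are asymptotic, and the algorithm that attains $C^\star$ is
not computationally efficient in the number of arms.

Section~\ref{sec:model} sets up the problem and reviews related work.
Section~\ref{sec:lb} gives the lower bound and compares it with $\Cm$.
Section~\ref{sec:algs} describes the two algorithms and states their guarantees,
and Section~\ref{sec:ex} evaluates the constants on examples.
Section~\ref{sec:proofs} analyzes the algorithms and Section~\ref{sec:conc}
concludes. The remaining proofs are in the Appendix.

\section{Multiple plays bandit with dependent rewards}\label{sec:model}

There are $K$ arms, indexed by $[K]=\{1,\dots,K\}$. Their rewards have joint
distribution $\V$, with marginals $\nu_a$ and means $\mu_a$. We write $\V_A$ for
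the joint distribution of the arms in $A\subseteq[K]$, and $-a$ for
$[K]\setminus\{a\}$. Primed symbols refer to another joint distribution $\V'$.
The marginals lie in a known class $\cD$ of one of two kinds.
\begin{itemize}
\item[(E)] A one-parameter exponential family of non-degenerate distributions,
with densities $e^{\eta y-b(\eta)}$, where $\eta$ ranges over the natural
parameter space, assumed open. The means fill an interval $(\mu_-,\mu_+)$.
\item[(B)] All distributions on $[0,1]$ with mean less than $\mu_+=1$.
\end{itemize}
The model $\cD_K$ consists of \emph{all} distributions on $\mathbb R^K$ with
marginals in $\cD$. Any distribution of the arms other than $a$ can be combined
with any $\nu_a\in\cD$, so $\cD_K$ is variation-independent in the sense of LKC.
We write $\kl(p,q)$ for the divergence between two Bernoulli distributions.

\subsection{The sequential decision problem}

The agent knows the costs $c_a>0$, a budget $B>0$ and an indifference point
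$\rho\ge0$, which is the return per unit cost of an outside option. Let
$c(A)=\sum_{a\in A}c_a$. The reward vectors $Y(1),Y(2),\dots$ are i.i.d.\ with
distribution $\V$. In round $t$, using her past observations and possibly some
external randomness, the agent chooses a distribution $Q(t)\in\cQ$ over the
subsets of $[K]$. She draws $A\sim Q(t)$, observes $Y_A(t)$ and gains
$\sum_{a\in A}(Y_a(t)-\rho c_a)$. We consider two constraints:
\begin{align*}
\text{soft budget:}\quad&\cQ=\big\{Q:\textstyle\sum_AQ(A)c(A)\le B\big\},\\
\text{hard budget:}\quad&\cQ=\big\{Q:Q(A)=0\text{ whenever }c(A)>B\big\}.
\end{align*}
The first is the setting of LKC. For the second we assume $c_a\le B$ for all $a$.
In both cases $\cQ$ is a polytope, and each arm is drawn with positive
probability by some element of its finite set of vertices $\cQ_0$.
Theorems~\ref{thm:lb} and~\ref{thm:main} use nothing else about $\cQ$, so they
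also hold for any combinatorial semi-bandit with additive rewards.

The expected gain of $Q$ is $G(Q,\mu)=\sum_AQ(A)\sum_{a\in A}(\mu_a-\rho c_a)$.
Let $G^\star(\mu)=\max_{Q\in\cQ}G(Q,\mu)$ and $\Delta(Q)=G^\star(\mu)-G(Q,\mu)$.
The regret is
\[
\Reg(T,\V)=\E\sum_{t=1}^T\Delta(Q(t)).
\]
An algorithm is \emph{uniformly efficient} if $\Reg(T,\V)=o(T^\alpha)$ for all
$\V\in\cD_K$ and $\alpha>0$. We write $\cO=\cO(\V)=\{Q\in\cQ_0:\Delta(Q)=0\}$ for
the set of optimal vertices, which need not be a singleton.

\subsection{Regret decomposition}

For the soft budget we recall Propositions 1--3 of LKC. Let $\rho_a=\mu_a/c_a$
and
\[
\rho^\star=\max\Big\{\rho,\ \sup\big\{r:\textstyle\sum_{a:\rho_a>r}c_a\ge B\big\}\Big\}.
\]
This threshold is a $1$-Lipschitz function of $(\rho_a)$ in the supremum norm, and
it does not decrease when arms are added. Let $\cL$, $\cM$ and $\cN$ be the sets
of arms whose ratio $\rho_a$ is above, equal to and below $\rho^\star$, and let
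$\cS=\cL\cup\cM$. Then $c(\cL)<B$, and $c(\cS)\ge B$ if $\rho^\star>\rho$. Put
$\theta_a=c_a\rho^\star$ and $\Delta_a=\theta_a-\mu_a$. If $Q\in\cQ$ draws arm $a$
with probability $q_a$, then
\begin{align}
G^\star(\mu)&=(\rho^\star-\rho)B+\sum_a(\mu_a-\theta_a)^+,\label{eq:value}\\
\Delta(Q)&=\sum_{a\in\cL}(\mu_a-\theta_a)(1-q_a)+\sum_{a\in\cN}\Delta_aq_a
+(\rho^\star-\rho)\Big(B-\sum_ac_aq_a\Big).\label{eq:dec}
\end{align}

The regret depends on $Q$ only through the $q_a$, so the agent may couple her
draws as she likes. For $L\subseteq E\subseteq[K]$ with $c(L)<B$, let $Q_{L,E}$
draw $E$ with probability
\[
p_{L,E}=\min\{1,(B-c(L))/c(E\setminus L)\}>0
\]
and draw $L$ otherwise, with $p_{L,L}=1$. This distribution respects the soft
budget. For $A\subseteq\cN$, the distribution $Q_{\cL,\cS\cup A}$ always draws
$\cL$, and it exhausts the budget if $\rho^\star>\rho$. So \eqref{eq:dec} gives
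\begin{equation}\label{eq:price}
\frac{\Delta(Q_{\cL,\cS\cup A})}{p_{\cL,\cS\cup A}}=\Delta_A\equiv\sum_{a\in A}\Delta_a .
\end{equation}
In words, one joint observation of $\cS\cup A$ costs $\Delta_A$ in expected
regret.

\subsection{Related work}

The closest work is that of LKC. Exact constants for matroid and combinatorial
semi-bandits have been obtained in terms of marginal distributions or for
independent rewards \citep{TP16,CCG21}. Dependence is exploited by \citet{DP16},
who are given a bound on the covariance, and by \citet{PPV20}, who estimate it.
Their bounds do not have sharp constants. \citet{VH21} use control variates with
known means in a single-play bandit. Here the control variates are other arms,
and the agent must find out which of them are free to observe.

Our lower bound has the form introduced by \citet{GL97}. General algorithms that
attain such bounds were given by these authors and by \citet{CMP17}, \citet{DM23}
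and \citet{WF23}. Their guarantees require conditions such as a parametric model,
control of likelihood ratios, a unique optimal decision, or a unique and
continuous optimal allocation. Our model is in general infinite-dimensional and
undominated, and neither the optimal action nor the optimal allocation need be
unique.

The pattern of a pilot sample, a plug-in design, a test and a fallback comes from
\citet{LS17} and \citet{DM23}. Our test is that of \citet{Hoeffding65}, on slowly
refined partitions as in \citet{Tusnady77}. To do without the conditions above,
we make each design robust to the error of the pilot sample, and we add up the
successive designs instead of tracking the latest one.

\section{Regret Lower Bound}\label{sec:lb}

Let $P_Q(\V)$ be the distribution of the observation $(A,Y_A)$ when $Q$ is
played. The information that one play of $Q$ gives against $\V'$ is
\[
I_Q(\V')=\KL\big(P_Q(\V),P_Q(\V')\big)=\sum_{A:Q(A)>0}Q(A)\KL(\V_A,\V'_A).
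\]
The alternatives that force exploration are those which offer a higher gain and
which optimal play cannot detect:
\[
\Alt(\V)=\{\V'\in\cD_K:\ I_Q(\V')=0\text{ for all }Q\in\cO,\quad
G^\star(\mu')>G^\star(\mu)\}.
\]
With sums over $Q\in\cQ_0\setminus\cO$, define
\begin{equation}\label{eq:Cstar}
C^\star(\V)=\inf\Big\{\sum_Qw_Q\Delta(Q):\ w_Q>0,\ \
\sum_Qw_QI_Q(\V')\ge1\text{ for all }\V'\in\Alt(\V)\Big\}.
\end{equation}
This constant is finite. Indeed, under any alternative some vertex $Q\notin\cO$
draws an arm whose mean has risen by at least $\Delta(Q)/K$. Hence
$\max_{Q\notin\cO}I_Q$ is bounded away from zero on $\Alt(\V)$.

\begin{theorem}[Regret lower bound]\label{thm:lb}
Under either budget constraint, every uniformly efficient algorithm satisfies
$\liminf_T\Reg(T,\V)/\log T\ge C^\star(\V)$ for all $\V\in\cD_K$.
\end{theorem}

For the rest of this section the budget is soft. The program then has additive
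prices.

\begin{proposition}\label{prop:soft}
Under the soft budget, $\Alt(\V)$ is the set of $\V'\in\cD_K$ such that
$\V'_\cS=\V_\cS$ and $\mu'_a>\theta_a$ for some $a\in\cN$. Moreover $C^\star(\V)$
is the infimum of $\sum_{A\subseteq\cN}u_A\Delta_A$ over the weights $u_A>0$ that
satisfy
\begin{equation}\label{eq:soft}
\sum_{A\subseteq\cN}u_A\KL(\V_{\cS\cup A},\V'_{\cS\cup A})\ge1
\quad\text{for all }\V'\in\Alt(\V).
\end{equation}
\end{proposition}

To bound $C^\star$ from above we may use weights some of which are zero, because
adding $\epsilon$ to every weight preserves the constraints.

For $a\in\cN$ and $R\subseteq[K]\setminus\{a\}$, define the conditional divergence
\[
\cK_a(R)=\inf\big\{\KL(\V_{R\cup\{a\}},\V'_{R\cup\{a\}}):\
\V'\in\cD_K,\ \V'_R=\V_R,\ \mu'_a>\theta_a\big\}.
\]
It is nondecreasing in $R$, and $\cK_a(\emptyset)$ is the usual
$\cK_{\inf}(\nu_a,c_a\rho^\star)>0$. It is infinite unless $a$ belongs to
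$\uN=\{a\in\cN:\theta_a<\mu_+\}$. The constant of LKC and its conditional version
are
\begin{equation}\label{eq:Cm}
\Cm=\sum_{a\in\uN}\frac{\Delta_a}{\cK_a(\emptyset)},\qquad
\Cs=\sum_{a\in\uN}\frac{\Delta_a}{\cK_a(\cS)}.
\end{equation}
For $a\in\uN$, let $\nu_a^\star$ minimize $\KL(\nu_a,\cdot)$ over the members of
$\cD$ with mean at least $\theta_a$. Let $\ell_a$ be the density, with respect to
$\nu_a$, of the absolutely continuous part of $\nu_a^\star$. In case (E), this is
the likelihood ratio of the mean $\theta_a$ to the mean $\mu_a$.

\begin{theorem}[Comparison with the marginal constant]\label{thm:compare}
Under the soft budget, the following statements hold for every $\V\in\cD_K$.
\begin{itemize}
\item[(a)] $\sum_{a\in\uN}\Delta_a/\cK_a(-a)\le C^\star\le\Cs\le\Cm$.
\item[(b)] If the rewards $Y_a$, $a\in\cN$, are conditionally independent given
$Y_\cS$, then $C^\star=\Cs$.
\item[(c)] If $\E[\ell_a(Y_a)\mid Y_{-a}]\le1$ almost surely for all $a\in\uN$,
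then $C^\star=\Cm$.
\item[(d)] If $\E[\ell_a(Y_a)\mid Y_{(\cS\cup\uN)\setminus\{a\}}]>1$ with positive
probability for some $a\in\uN$, then $C^\star<\Cm$.
\end{itemize}
\end{theorem}

Independent arms satisfy the condition in (c). When $\uN=\cN$, for instance with
unit costs, positive means and $\rho=0$, parts (c) and (d) show that this
condition is necessary and sufficient for $C^\star=\Cm$. For Bernoulli rewards,
$\ell_a$ is a nonconstant affine function with mean one, so the condition says
that $Y_a$ is independent of $Y_{-a}$.

The next result measures the saving. Let $v_a(R)=\E[\Var(Y_a\mid Y_R)]$.

\begin{proposition}\label{prop:var}
For Bernoulli rewards and in case (B), for all $a\in\uN$ and
$R\subseteq[K]\setminus\{a\}$,
\[
\frac{2v_a(R)}{\Delta_a}-2\ \le\ \frac{\Delta_a}{\cK_a(R)}\ \le\
\frac{2v_a(R)}{\Delta_a}+4 .
\]
\end{proposition}

Up to a bounded term, arm $a$ therefore contributes $2\Var(Y_a)/\Delta_a$ to $\Cm$
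and only $2\E[\Var(Y_a\mid Y_\cS)]/\Delta_a$ to $\Cs$.

The discrepancy with the lower bound of LKC comes from one step of their proof.
Their change of measure takes the likelihood ratio of the history to be the
product of the marginal ratios $d\nu_a/d\nu'_a$ over the draws of arm $a$. This is
valid when arm $a$ is independent of the others under both distributions, but
variation independence does not imply it.

\section{Algorithms}\label{sec:algs}

Both algorithms run in epochs $j=1,2,\dots$ and do not use the horizon. Throughout,
\[
m_j=\lceil\sqrt j\,\rceil,\qquad r_j=j^{-1/8},\qquad f_j=j+\sqrt j .
\]

\subsection{Joint-KL}

In case (E), we identify $[-\infty,\infty]$ with $[0,1]$ through the logistic
function whenever we round a reward or take a weak limit. Means and gains always
refer to the original scale. In both cases, observations $(A,Y_A)$ then lie in a
compact metric space. Let $k_j$ be the largest integer $k\ge0$ with
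$2^{kK}\le\log(j+2)$. The map $\Pi_j$ keeps $A$ and rounds each coordinate of $Y_A$
down to a multiple of $2^{-k_j}$. It takes $D_j\le3^K\log(j+2)$ values, and
$\Pi_i\circ\Pi_j=\Pi_i$ for $i\le j$. We write $\Pi_jP$ for the image of a
distribution $P$.

Each vertex $Q\in\cQ_0$ has a list of records. To \emph{fill $Q$ to $n$} is to play
$Q$, appending each observation to its list, until the list has at least $n$
entries. Let $\hat P_{Q,n}$ and $\hat G_{Q,n}$ be the empirical distribution and
the average gain of the first $n$ records. A cautious estimate of $I_Q(\V')$ is
\[
\underline I_{Q,j}(\V')=\min\big\{\KL\big(p,\Pi_jP_Q(\V')\big):\
\|p-\Pi_j\hat P_{Q,m_j}\|_1\le2r_j\big\},
\]
where $p$ ranges over the distributions on the range of $\Pi_j$.

\begin{algorithm}[ht]
\caption{Joint-KL, epoch $j$}
\begin{enumerate}
\item \emph{Pilot.} Fill every vertex to $m_j$. Set
$\hat\Delta_j(Q)=\max_{Q'}\hat G_{Q',m_j}-\hat G_{Q,m_j}$ and
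\[
\hat\cO_j=\{Q\in\cQ_0:\hat\Delta_j(Q)\le2r_j\},\qquad
\cR_j=\{\V'\in\cD_K:\cO(\V')\not\subseteq\hat\cO_j\}.
\]
\item \emph{Design.} Let $w^{(j)}$ minimize
$\sum_{Q\notin\hat\cO_j}w_Q\hat\Delta_j(Q)$ over the vectors
$w\in\{1/j,2/j,\dots,j\}^{\cQ_0}$ such that
\begin{equation}\label{eq:design}
\sum_{Q\in\cQ_0}w_Q\underline I_{Q,j}(\V')\ge1\quad\text{for all }\V'\in\cR_j .
\end{equation}
If there is no such vector, set every $w^{(j)}_Q$ to $j$.
\item \emph{Exploration.} Fill every vertex $Q$ to
$\sum_{i\le j}(1+i^{-1/4})w_Q^{(i)}$.
\item \emph{Free observations.} Fill every vertex of $\hat\cO_j$ to $2j^2$.
\item \emph{Test.} With $n_Q$ the current length of the list of $Q$, let
\[
\Lambda_j(\V')=\sum_{Q\in\cQ_0}n_Q\KL\big(\Pi_j\hat P_{Q,n_Q},\Pi_jP_Q(\V')\big).
\]
If $\Lambda_j(\V')>f_j$ for all $\V'\in\cR_j$, the test passes and the candidates
are the vertices of $\hat\cO_j$. Otherwise fill every vertex to $2j^2$ and make
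every vertex a candidate.
\item \emph{Exploitation.} Play the candidate with the largest $\hat G_{Q,2j^2}$
for $\lceil e^j\rceil$ rounds, without recording the observations.
\end{enumerate}
\end{algorithm}

Ties are broken in a fixed order. The constraint \eqref{eq:design} and the test
depend on the data only through statistics with finitely many values, so all
choices are measurable.

\begin{theorem}[Optimality for arbitrary dependence]\label{thm:main}
In cases (E) and (B), under either budget constraint, Joint-KL satisfies
\[
\lim_{T\to\infty}\frac{\Reg(T,\V)}{\log T}=C^\star(\V)
\qquad\text{for every }\V\in\cD_K.
\]
In particular it is uniformly efficient and attains the bound of
Theorem~\ref{thm:lb}.
\end{theorem}

\subsection{Stratified KL-UCB}

Suppose now that the rewards are Bernoulli and the budget is soft. The second
algorithm keeps one list for each set $E$ that it uses. To \emph{sample $E$ over
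$L$} is to play $Q_{L,E}$ until $E$ is drawn, and to append the vector $Y_E$ of that
round to the list of $E$.

Let $\hat\cS$ be a set of arms, $\hat\pi$ the empirical distribution of its list,
and $a\notin\hat\cS$. In the list of $\hat\cS\cup\{a\}$, let $n_x$ be the number of
records with $Y_{\hat\cS}=x$, and let $\bar y_x$ be their average value of $Y_a$.
The index of arm $a$ is
\begin{equation}\label{eq:index}
U_a=\max\Big\{\sum_x\hat\pi(x)z_x:\ z_x\in[0,1],\ \
\sum_{x:n_x>0}n_x\kl(\bar y_x,z_x)\le f_j\Big\}.
\end{equation}
This is a confidence bound for a post-stratified mean. It has the form of the
ESCB index of \citet{Combes15}, with strata in place of arms.

\begin{algorithm}[ht]
\caption{Stratified KL-UCB, epoch $j$}
\begin{enumerate}
\item Sample $[K]$ over $\emptyset$ until its list has at least $m_j$ records. From
the first $m_j$, compute the ratios $\hat\rho_a$ and the threshold
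$\hat\rho^\star$. Set $\hat\cL=\{a:\hat\rho_a>\hat\rho^\star+r_j\}$ and
$\hat\cS=\{a:\hat\rho_a\ge\hat\rho^\star-r_j\}$.
\item Sample $\hat\cS$ over $\hat\cL$ until its list has $j^2$ records. Let
$\tilde\rho$ be the threshold of the problem restricted to $\hat\cS$, with means
estimated from this list.
\item For each $a\notin\hat\cS$, sample $\hat\cS\cup\{a\}$ over $\hat\cL$ as long
as its list has fewer than $j^2$ records and $U_a\ge c_a\tilde\rho$. Discard $a$
for this epoch if the list ends with fewer than $j^2$ records.
\item For $\lceil e^j\rceil$ rounds, play an optimal distribution for the problem
restricted to the arms not discarded, with means estimated from the lists of
steps 2 and 3.
\end{enumerate}
\end{algorithm}

The definition of $\hat\rho^\star$ ensures $c(\hat\cL)<B$, so every round respects
the budget. At most $j^2$ strata have $\hat\pi(x)>0$. Given a Lagrange multiplier,
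the best $z_x$ in each of them is found by solving a quadratic equation, so
\eqref{eq:index} reduces to a one-dimensional search. Step 4 is a fractional
knapsack problem. Apart from the draws themselves, an epoch thus takes time
polynomial in $K$ and $j$.

\begin{theorem}[A polynomial-time improvement for Bernoulli rewards]\label{thm:strat}
For every joint distribution on $\{0,1\}^K$ with means in $(0,1)$, Stratified
KL-UCB satisfies $\limsup_T\Reg(T,\V)/\log T\le\Cs$. It therefore attains
$C^\star$ whenever the suboptimal arms are conditionally independent given
$Y_\cS$.
\end{theorem}

The usual KL-UCB cannot profit from dependence.

\begin{proposition}\label{prop:klucb}
In case (E), the KL-UCB algorithm of LKC satisfies
$\liminf_T\Reg(T,\V)/\log T\ge\Cm$ for all $\V\in\cD_K$. It is thus strictly
suboptimal under the condition of Theorem~\ref{thm:compare}(d).
\end{proposition}

\section{Numerical Examples}\label{sec:ex}

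The three examples have Bernoulli rewards, unit costs and $\rho=0$.

\paragraph{Two plays among three arms.}
Let $B=2$ and $\mu=(0.6,0.4,0.3)$. Suppose that $Y_3\le Y_1$ and that $Y_2$ is
independent of $(Y_1,Y_3)$. Then $\cS=\{1,2\}$ and $\Delta_3=0.1$, and
$\cK_3(\cS)=\cK_3(\{1\})$ equals
\[
\min\{0.6\kl(\tfrac12,z_1)+0.4\kl(0,z_0):\ 0.6z_1+0.4z_0\ge0.4\}.
\]
At $(z_1,z_0)=(2/3,0)$ the two divergences have slopes $3/4$ and $1$, so this point
solves the convex program. The value is $0.3\log(9/8)$, and
Theorem~\ref{thm:compare}(b) gives
\[
C^\star=\frac1{3\log(9/8)}\approx2.83,\qquad
\Cm=\frac{0.1}{\kl(0.3,0.4)}\approx4.63 .
\]
The hard budget gives the same $C^\star$. Indeed, playing $\{1,3\}$ yields
information at least $\cK_3(\{1\})$ at price $0.1$, and no admissible set
containing arm 3 is cheaper. The saving thus also occurs in the classical
multiple-play problem.

\paragraph{A constant that does not depend on the gaps.}
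Let $B<K$ be an integer, let the budget be soft, and let $Y_a=\mathbf 1\{W\le\mu_a\}$
for a single uniform variable $W$. Fix $b\in\cM$ and $a\in\cN$. The function
$g=1+Y_b-Y_a\ge0$ has mean at most one under every $\V'$ in the definition of
$\cK_a(\cS)$. By \eqref{eq:DV} below, $\cK_a(\cS)\ge\E\log g=\Delta_a\log2$. Hence
$C^\star\le\Cs\le|\cN|/\log2$ for all means. In contrast,
$\Cm\ge\sum_{a\in\cN}(2\mu_a(1-\mu_a)/\Delta_a-2)$ is unbounded as the gaps shrink.

\paragraph{Suboptimal arms that inform on one another.}
Let the budget $B=1$ be soft. Arm 1 has mean $1/2+\Delta$ and is independent of the
others, and $Y_2=\dots=Y_K$ has mean $1/2$. Under any alternative, either
$\mu_2'\ge1/2+\Delta/2$, or the arms $2,\dots,K$ disagree with probability at least
$\Delta/2$. In the first case $\KL(\nu_2,\nu_2')\ge\Delta^2/2$, and in the second
$\KL(\V,\V')\ge\Delta/2$. The weights $u_{\{2\}}=2/\Delta^2$ and $u_\cN=2/\Delta$
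therefore satisfy \eqref{eq:soft}, and for $K\ge3$
\[
C^\star\le\frac2\Delta+2(K-1),\qquad
\Cs=\Cm\ge(K-1)\Big(\frac1{2\Delta}-2\Big).
\]
For small gaps, exploring jointly saves a factor of order $K$.

\section{Proofs of Optimality}\label{sec:proofs}

Section~\ref{sec:prelim} establishes two properties of the model.
Section~\ref{sec:design} shows that the designs of Joint-KL cost little more than
$C^\star$. Section~\ref{sec:test} controls the test and proves
Theorem~\ref{thm:main}, and Section~\ref{sec:stratproof} proves
Theorem~\ref{thm:strat}. Constants $C,\kappa>0$ may depend on the instance and may
change from line to line.

We use three standard facts. First, on a compact metric space, $\KL$ is jointly
lower semicontinuous for weak convergence \citep[Lemma 1.4.3]{DE97}. Second, for
bounded $g\ge0$ that is bounded away from zero $P$-almost surely,
\begin{equation}\label{eq:DV}
\KL(P,P')\ge\E_P\log g-\log\E_{P'}g .
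\end{equation}
Third, the empirical distribution $\hat p_n$ of $n$ independent draws from a
distribution $p$ on $D$ points satisfies
\begin{equation}\label{eq:types}
\E\,e^{n\KL(\hat p_n,p)}\le(n+1)^D,\qquad
\Prob\{\|\hat p_n-p\|_1>r\}\le2^De^{-nr^2/2}.
\end{equation}
The first bound holds because $\hat p_n$ has at most $(n+1)^D$ values $q$, each of
probability at most $e^{-n\KL(q,p)}$ \citep[Section 11.1]{CT06}. The second is
Hoeffding's inequality with a union bound over subsets.

\subsection{Two properties of the model}\label{sec:prelim}

\begin{lemma}[Raising one mean]\label{lem:raise}
Let $\V,\V'\in\cD_K$, $a\in[K]$ and $\delta>0$. There is $\V''\in\cD_K$ with
$\V''_{-a}=\V'_{-a}$, $\mu''_a>\mu'_a$, and
$\KL(\V_A,\V''_A)\le\KL(\V_A,\V'_A)+\delta$ for all $A\subseteq[K]$.
\end{lemma}

\begin{proof}
We first find $\xi\in\cD$ with mean above $\mu'_a$, and a function $h$ with values
in $(0,1]$, such that $\xi\ge h\nu'_a$ as measures and
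$\E_{\nu_a}\log(1/h)\le\delta$. In case (B), take $h=e^{-\delta}$ and let $\xi$ be
$h\nu'_a$ plus an atom of mass $1-h$ at $1$. In case (E), let $\eta$ be the
parameter of $\nu'_a$, let $\xi$ have parameter $\eta+\epsilon$, and take
$h=\min\{1,d\xi/d\nu'_a\}$. Then
$\log(1/h(y))\le\epsilon|y|+|b(\eta+\epsilon)-b(\eta)|$, so a small $\epsilon>0$
suffices.

Draw $Y\sim\V'$. Keep $Y_a$ with probability $h(Y_a)$, and otherwise replace it by
an independent draw from $\xi-h\nu'_a$, normalized. The resulting distribution
$\V''$ has marginals $\V'_{-a}$ and $\xi$. For $A\ni a$ we have
$\V''_A\ge h(y_a)\V'_A$, which gives the bound on the divergence. For $A\not\ni a$
the divergence is unchanged.
\end{proof}

\begin{lemma}[Limits at finite divergence]\label{lem:limit}
Let $\V\in\cD_K$, and let $\V^{(n)}\in\cD_K$ converge weakly to a distribution
$\V'$ on the compactified reward space. If $\KL(\nu_a,\nu'_a)<\infty$ for all $a$,
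then $\V'\in\cD_K$ and the means of $\V^{(n)}$ converge to those of $\V'$.
\end{lemma}

\begin{proof}
In case (B) the means converge. The only possible limit outside $\cD$ is the point
mass at $1$, which is at infinite divergence from $\nu_a$.

In case (E), let $\eta_0$ be the parameter of $\nu_a$. The member with parameter
$\eta>\eta_0$ gives $(-\infty,x]$ a mass of at most
$1/\E_{\nu_a}e^{(\eta-\eta_0)(Y_a-x)}$. For every $x$ below the top of the support,
this bound tends to zero as $\eta$ approaches the right end of the parameter
space. This is clear if that end is infinite. If it is finite, it follows from
Fatou's lemma, because the natural parameter space is open. The left end is
symmetric. So if the parameters of $\nu_a^{(n)}$ accumulated at either end, $\nu'_a$
would be a point mass and $\KL(\nu_a,\nu'_a)$ would be infinite. They therefore stay
in a compact set, and their only limit point is the parameter of $\nu'_a$.
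\end{proof}

\subsection{The designs are nearly optimal}\label{sec:design}

We may assume $\cO\ne\cQ_0$, since otherwise the regret is zero. Let $\Delta_{\min}$
be the smallest gap of a vertex outside $\cO$. Each round of Joint-KL plays one
vertex and uses a fresh reward vector. We may therefore regard the lists as
initial segments of independent infinite sequences, the sequence of $Q$ being
i.i.d.\ with distribution $P_Q(\V)$.

Let $\cG_j$ be the event that, for all $Q\in\cQ_0$ and all $n\ge m_j$,
\[
\|\Pi_j\hat P_{Q,n}-\Pi_jP_Q(\V)\|_1\le r_j
\quad\text{and}\quad|\hat G_{Q,n}-G(Q,\mu)|\le r_j .
\]
By H\"older's inequality, the gain of a round has a finite moment generating
function near zero. Hence
\begin{equation}\label{eq:bern}
\Prob\{|\hat G_{Q,n}-G(Q,\mu)|\ge r\}\le2e^{-\kappa nr^2}\qquad(0<r\le1).
\end{equation}
Since $2^{D_j}$ grows at most polynomially, summing \eqref{eq:types} and
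\eqref{eq:bern} over $n\ge m_j$ gives
\begin{equation}\label{eq:good}
\Prob(\cG_j^c)\le Ce^{-\kappa j^{1/4}}.
\end{equation}

\begin{lemma}\label{lem:design}
For every $\epsilon>0$ there is a deterministic $j_0$ such that, for $j\ge j_0$ and
on $\cG_j$, we have $\hat\cO_j=\cO$, the vector $w^{(j)}$ satisfies
\eqref{eq:design}, and $\sum_Qw^{(j)}_Q\Delta(Q)\le C^\star+\epsilon$.
\end{lemma}

\begin{proof}
On $\cG_j$ we have $|\hat\Delta_j(Q)-\Delta(Q)|\le2r_j$ for all $Q$. Thus
$\hat\cO_j=\cO$ as soon as $4r_j<\Delta_{\min}$.

By slightly scaling up a near-minimizer of \eqref{eq:Cstar}, we obtain $\gamma>0$
and weights $w_Q>0$, $Q\notin\cO$, such that
\begin{equation}\label{eq:slack}
\sum_{Q\notin\cO}w_Q\Delta(Q)\le C^\star+\frac\epsilon2,\qquad
\sum_{Q\notin\cO}w_QI_Q(\V')\ge1+\gamma\ \text{ for all }\V'\in\Alt(\V).
\end{equation}
Put $\bar w^{(j)}_Q=\lceil jw_Q\rceil/j$ for $Q\notin\cO$, and $\bar w_Q^{(j)}=j$ for
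$Q\in\cO$. For large $j$ this vector lies in the grid of step 2. We claim that, for
large $j$, it satisfies \eqref{eq:design} everywhere on $\cG_j$.

Suppose not. Then, along a subsequence of epochs, there are distributions
$\V^{(j)}\in\cD_K$ for which one fixed vertex $Q'\notin\cO$ is optimal, and
distributions $p_{Q,j}$ with $\|p_{Q,j}-\Pi_jP_Q(\V)\|_1\le3r_j$, such that
\[
\sum_{Q\in\cQ_0}\bar w_Q^{(j)}\KL\big(p_{Q,j},\Pi_jP_Q(\V^{(j)})\big)<1 .
\]
By compactness we may assume that $\V^{(j)}$ converges weakly to some $\V'$. The map
$\Pi_j$ moves each coordinate by at most $2^{-k_j}\to0$. Hence $p_{Q,j}\to P_Q(\V)$
and $\Pi_jP_Q(\V^{(j)})\to P_Q(\V')$ weakly. The weights on $\cO$ tend to infinity,
so lower semicontinuity gives
\[
I_Q(\V')=0\ \text{ for }Q\in\cO,\qquad\sum_{Q\notin\cO}w_QI_Q(\V')\le1 .
\]
In particular every $I_Q(\V')$ is finite. Each arm is drawn by some vertex, so
Lemma~\ref{lem:limit} applies: $\V'\in\cD_K$ and the means converge. Thus $Q'$ is
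optimal for $\V'$. The vertices of $\cO$ have the same gain under $\V'$ as under
$\V$, and therefore
\[
G(Q',\mu')\ge G^\star(\mu)>G(Q',\mu).
\]
It follows that $Q'$ draws, with positive probability, an arm $a$ with
$\mu'_a>\mu_a$. No vertex $Q\in\cO$ draws this arm, because $I_Q(\V')=0$.

Apply Lemma~\ref{lem:raise} to arm $a$, with $\delta\sum_{Q\notin\cO}w_Q<\gamma$.
The resulting $\V''$ still has $I_Q(\V'')=0$ for $Q\in\cO$, and
$G(Q',\mu'')>G^\star(\mu)$. So $\V''\in\Alt(\V)$, while
$\sum_{Q\notin\cO}w_QI_Q(\V'')<1+\gamma$. This contradicts \eqref{eq:slack} and
proves the claim.

Hence $w^{(j)}$ satisfies \eqref{eq:design}, and its estimated cost is at most that
of $\bar w^{(j)}$. For $Q\notin\cO$ we have $\bar w_Q^{(j)}\to w_Q$ and, on $\cG_j$,
$|\hat\Delta_j(Q)/\Delta(Q)-1|\le2r_j/\Delta_{\min}\to0$. The bound on the true cost
now follows from \eqref{eq:slack}.
\end{proof}

\subsection{The test seldom fails and seldom misleads}\label{sec:test}

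Since $w_Q^{(i)}\le i$, the lengths of the lists at the test of epoch $j$ satisfy
$m_j\le n_Q\le2j^2$.

\begin{lemma}\label{lem:pass}
The test of epoch $j$ fails with probability at most $Ce^{-\kappa j^{1/8}}$.
\end{lemma}

\begin{proof}
Let $j$ be large, and suppose that $\cG_i$ holds for all $i$ with
$\sqrt j\le i\le j$. By Lemma~\ref{lem:design}, for all these $i$ we have
$\cR_i=\cR_j$, and $w^{(i)}$ satisfies the constraint of epoch $i$. As $n_Q\ge m_i$,
the distribution $\Pi_i\hat P_{Q,n_Q}$ is within $2r_i$ of $\Pi_i\hat P_{Q,m_i}$. By
the data-processing inequality,
\[
\KL\big(\Pi_j\hat P_{Q,n_Q},\Pi_jP_Q(\V')\big)
\ge\KL\big(\Pi_i\hat P_{Q,n_Q},\Pi_iP_Q(\V')\big)\ge\underline I_{Q,i}(\V').
\]
Step 3 then ensures that, for every $\V'\in\cR_j$,
\[
\Lambda_j(\V')\ge(1+j^{-1/4})\sum_{\sqrt j\le i\le j}\ \sum_Qw_Q^{(i)}
\underline I_{Q,i}(\V')\ge(1+j^{-1/4})(j-\sqrt j).
\]
This exceeds $f_j$ for large $j$. A union bound over $i$ in \eqref{eq:good}
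completes the proof.
\end{proof}

This argument does not require the designs $w^{(i)}$ to converge, which is why
\eqref{eq:Cstar} need not have a unique solution.

\begin{lemma}\label{lem:exploit}
The expected regret of step 6, summed over all epochs, is finite.
\end{lemma}

\begin{proof}
Suppose that epoch $j$ exploits a vertex outside $\cO$. If some candidate is optimal,
then some $\hat G_{Q,2j^2}$ deviates from its mean by at least $\Delta_{\min}/2$. By
\eqref{eq:bern} this has probability at most $Ce^{-\kappa j^2}$.

If no candidate is optimal, then the test has passed and $\V\in\cR_j$, so
$\Lambda_j(\V)>f_j$. For fixed lengths $(n_Q)$, independence of the lists and
\eqref{eq:types} bound the expectation of $e^{\Lambda_j(\V)}$ by
$(2j^2+1)^{|\cQ_0|D_j}$. Markov's inequality and a union bound over the lengths give
\[
\Prob\{\Lambda_j(\V)>f_j\}\le(2j^2+1)^{|\cQ_0|(D_j+1)}e^{-f_j}
=e^{-j-\sqrt j+O(\log^2j)}.
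\]
Both probabilities remain summable after multiplication by $\lceil e^j\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon>0$ and let $J=\lceil\log T\rceil$. Epoch $J$ alone lasts at least $T$
rounds and all gaps are nonnegative. It is therefore enough to bound the expected
regret of the first $J$ epochs.

Step 1 plays each vertex at most $m_J$ times in all, at a cost of $O(\sqrt J)$.
Steps 4 and 5 last $O(j^2)$ rounds in epoch $j$. For $j\ge j_0$, step 4 costs nothing
on $\cG_j$, and step 5 costs nothing if the test passes. By \eqref{eq:good} and
Lemma~\ref{lem:pass}, these two steps cost $O(1)$ in total. So does step 6, by
Lemma~\ref{lem:exploit}.

Step 3 plays $Q$ at most $1+\sum_{i\le J}(1+i^{-1/4})w_Q^{(i)}$ times in all. By
Lemma~\ref{lem:design} and the bound $w_Q^{(i)}\le i$, its expected regret is at most
\[
O(1)+\sum_{i=j_0}^J(1+i^{-1/4})\big(C^\star+\epsilon+Ci\,\Prob(\cG_i^c)\big)
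=(C^\star+\epsilon)J+O(J^{3/4}).
\]
As $\epsilon$ is arbitrary, $\limsup_T\Reg(T,\V)/\log T\le C^\star(\V)<\infty$ for
every $\V\in\cD_K$. The algorithm is thus uniformly efficient, and
Theorem~\ref{thm:lb} gives the matching lower limit.
\end{proof}

\subsection{Stratified KL-UCB}\label{sec:stratproof}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
We again bound the regret of the first $J=\lceil\log T\rceil$ epochs. The list of a
set $E$ is an initial segment of an i.i.d.\ sequence with distribution $\V_E$, and
it has at most $j^2$ records in epoch $j$. We call $n$ records
\emph{$\delta$-accurate} if their empirical distribution is within $\delta$ of $\V_E$
in $\ell_1$ norm.

\paragraph{The optimal arms are identified.}
There are finitely many pairs $(L,E)$, so the expected regret of obtaining one record
is bounded. Step 1 therefore costs $O(\sqrt J)$. If $j$ is large and
$|\hat\rho_a-\rho_a|\le r_j/2$ for all $a$, then $|\hat\rho^\star-\rho^\star|\le r_j/2$
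and $(\hat\cL,\hat\cS)=(\cL,\cS)$. By Hoeffding's inequality, this equality fails with
probability at most $Ce^{-\kappa j^{1/4}}$. Steps 2 and 3 take $O(j^2)$ records, so
they cost $O(1)$ in total over the epochs where it fails. In the other epochs,
\eqref{eq:price} shows that step 2 is free and that a record of $\cS\cup\{a\}$ costs
$\Delta_a$.

\paragraph{Suboptimal arms are not sampled often.}
Fix $a\in\cN$ and a finite $k$ with $0<k<\cK_a(\cS)$. We claim that there is $\delta>0$
with the following property. If $\hat\cS=\cS$, the lists of $\cS$ and $\cS\cup\{a\}$
are $\delta$-accurate, and the latter has at least $f_j/k$ records, then
$U_a<c_a\tilde\rho$.

If not, take counterexamples with $\delta\to0$, and a limit point $z$ of the
maximizers in \eqref{eq:index}. The problem restricted to $\cS$ has threshold
$\rho^\star$, so $\tilde\rho\to\rho^\star$. With $y_x=\E[Y_a\mid Y_\cS=x]$, lower
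semicontinuity gives
\[
\sum_x\V_\cS(x)\kl(y_x,z_x)\le k,\qquad\sum_x\V_\cS(x)z_x\ge\theta_a .
\]
Define $\V'$ by keeping $\V_\cS$, giving $Y_a$ the conditional means $z_x$, and drawing
the other arms independently from their marginals. Then $\mu'_a\ge\theta_a$, and the
divergence on $\cS\cup\{a\}$ is at most $k$. In particular $\mu_a'<1$, so
$\V'\in\cD_K$. Lemma~\ref{lem:raise} now gives $\cK_a(\cS)\le k$, a contradiction.

Consequently, when $\hat\cS=\cS$, step 3 adds record number $n+1$ to the list of
$\cS\cup\{a\}$ in only three situations: $n<f_J/k$; or the first $n$ records are not
$\delta$-accurate; or the $j^2$ records of $\cS$ are not $\delta$-accurate. By
\eqref{eq:types}, the expected number of these additions is at most
\[
\frac{f_J}k+1+\sum_nCe^{-\kappa n}+\sum_jCj^2e^{-\kappa j^2}=\frac{f_J}k+O(1).
\]

\paragraph{Exploitation has bounded regret.}
Fix a small $\delta>0$. By \eqref{eq:types}, the following two statements hold for all
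sets $E$, outside an event of probability at most $Ce^{-\kappa j^2}+Cj^Ce^{-f_j}$.
First, the first $j^2$ records of $E$ are $\delta$-accurate. Second, for every
$n\le j^2$, the empirical distribution $\hat p_n$ of the first $n$ records satisfies
$n\KL(\hat p_n,\V_E)\le f_j$.

By the chain rule, the second statement makes the true conditional means feasible in
\eqref{eq:index}. With the first, this gives $U_a\ge\mu_a-\delta$. Write $\rho^\star_E$
for the true threshold of the problem restricted to $E$. Every discarded arm then
satisfies
\[
\mu_a<c_a\tilde\rho+\delta\le c_a\rho^\star_{\hat\cS}+C\delta ,
\]
with $C$ depending only on the costs. There are finitely many pairs $(a,\hat\cS)$, so
for small $\delta$ this forces $\mu_a\le c_a\rho^\star_{\hat\cS}\le c_a\rho^\star_W$,
where $W\supseteq\hat\cS$ is the set of arms not discarded. For every $Q\in\cQ$,
\[
G(Q,\mu)\le(\rho^\star_W-\rho)B+\sum_{a=1}^K(\mu_a-c_a\rho^\star_W)^+ .
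\]
The discarded arms contribute zero to this sum. By \eqref{eq:value}, the right-hand
side is therefore the optimal gain on $W$, and nothing is lost by discarding them.
For small $\delta$, each suboptimal vertex of the restricted problem remains
suboptimal under the estimated means. Step 4 thus has zero regret outside the
exceptional event, whose probability times $\lceil e^j\rceil$ is summable.

Adding the three contributions and letting $k\uparrow\cK_a(\cS)$ for each $a\in\cN$
gives the bound $\Cs$. The last assertion follows from Theorems~\ref{thm:lb}
and~\ref{thm:compare}(b).
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the optimal logarithmic regret of budgeted multiple-play bandits
with arbitrary unknown dependence between the rewards, under soft and hard budgets.
Under the soft budget, allowing for dependence costs nothing to first order when the
arms are in fact independent. When they are dependent, the regret can be smaller than
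that of KL-UCB by an arbitrarily large factor.

Two questions remain. The lower-order terms in our analysis are large and grow at
least exponentially with $K$, so we make no claim about moderate horizons.
Finite-time bounds, perhaps with a few control variates per arm, would be useful. We
also do not know whether a polynomial-time algorithm can attain $C^\star$ when it is
smaller than $\Cs$.

\appendix
\section*{Appendix}
Appendix~\ref{app:lb} proves Theorem~\ref{thm:lb} and Proposition~\ref{prop:soft}.
Appendix~\ref{app:compare} proves Theorem~\ref{thm:compare} and
Proposition~\ref{prop:var}, using Lemmas~\ref{lem:raise} and~\ref{lem:limit}.
Appendix~\ref{app:klucb} proves Proposition~\ref{prop:klucb}. None of these proofs
uses the analysis of our algorithms.

\section{Proof of the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Using a triangulation of $\cQ$, write $Q(t)=\sum_{Q\in\cQ_0}\alpha_Q(t)Q$ with
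measurable convex weights. Let $n_Q(T)=\E\sum_{t\le T}\alpha_Q(t)$, so that
$\Reg(T,\V)=\sum_Qn_Q(T)\Delta(Q)$.

Fix $\V'\in\Alt(\V)$. Let $\Prob_T$ and $\Prob'_T$ be the distributions of the first
$T$ rounds, external randomness included, under $\V$ and $\V'$. The chain rule gives
$\KL(\Prob_T,\Prob_T')=\sum_{Q\notin\cO}n_Q(T)I_Q(\V')$. By Lemma 1 of \citet{GMS19},
every statistic $Z$ with values in $[0,1]$ satisfies
\[
\KL(\Prob_T,\Prob'_T)\ge\kl(\E Z,\E'Z)\ge(\E Z)\log(1/\E'Z)-\log2 .
\]
Take $Z=T^{-1}\sum_{t\le T}\sum_{Q\in\cO}\alpha_Q(t)$. Under $\V'$ the vertices of
$\cO$ have gain $G^\star(\mu)<G^\star(\mu')$. Uniform efficiency therefore gives
$\E Z\to1$ and $\E'Z=o(T^{\alpha-1})$ for every $\alpha>0$. Hence
\begin{equation}\label{eq:info}
\liminf_T\sum_{Q\notin\cO}\frac{n_Q(T)}{\log T}I_Q(\V')\ge1 .
\end{equation}
Suppose that $\liminf_T\Reg(T,\V)/\log T$ is finite. Choose a subsequence that attains
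it and along which $n_Q(T)/\log T\to w_Q<\infty$ for all $Q\notin\cO$. For
$\epsilon>0$, the weights $w_Q+\epsilon$ are feasible in \eqref{eq:Cstar}. Indeed, the
constraint for $\V'$ is trivial if some $I_Q(\V')$ is infinite, and it follows from
\eqref{eq:info} otherwise. Letting $\epsilon\to0$ gives
$\sum_Qw_Q\Delta(Q)\ge C^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
By \eqref{eq:dec}, optimal vertices draw only subsets of $\cS$. The distribution
$Q_{\cL,\cS}$ is optimal, hence a mixture of optimal vertices, and it draws $\cS$ with
positive probability. So $I_Q(\V')=0$ for all $Q\in\cO$ if and only if
$\V'_\cS=\V_\cS$. In that case \eqref{eq:dec} gives, for every $Q\in\cQ$,
\[
G(Q,\mu')-G^\star(\mu)\le\sum_{a\in\cN}q_a(\mu'_a-\theta_a),
\]
with equality for each $Q_{\cL,\cS\cup\{a\}}$. This proves the description of
$\Alt(\V)$.

Let $w$ be feasible in \eqref{eq:Cstar}, and put
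$u_A=\sum_Qw_QQ(\{E:E\cap\cN=A\})$. By data processing, $u$ satisfies \eqref{eq:soft}.
By \eqref{eq:dec}, its cost is at most that of $w$. Conversely, let $u$ satisfy
\eqref{eq:soft}, and decompose
\[
\sum_{A\subseteq\cN}\frac{u_A}{p_{\cL,\cS\cup A}}\,Q_{\cL,\cS\cup A}
=\sum_{Q\in\cQ_0}w_QQ,\qquad w_Q\ge0 .
\]
Both $\Delta(Q)$ and $I_Q$ are affine in $Q$, and both vanish on $\cO$ for
$\V'\in\Alt(\V)$. Hence $w$ satisfies the constraints in \eqref{eq:Cstar}, and by
\eqref{eq:price} it has the same cost as $u$. In both directions, adding $\epsilon$ to
all weights makes them positive at an extra cost of $O(\epsilon)$.
\end{proof}

\section{Comparison with the Marginal Constant}\label{app:compare}

Write $\cK_a=\cK_a(\emptyset)$, and let $a\in\uN$. By Lemmas~\ref{lem:raise}
and~\ref{lem:limit}, the minimizer $\nu_a^\star$ exists and
$\cK_a=\KL(\nu_a,\nu^\star_a)=-\E\log\ell_a(Y_a)$. All minimizers have the same density
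$\ell_a$. In case (E) the minimizer is unique. In case (B), the average of two
minimizers with different densities would do strictly better, because $-\log$ is
strictly convex.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(a) The weights $u_{\{a\}}=1/\cK_a(\cS)$, $a\in\uN$, satisfy \eqref{eq:soft}, so
$C^\star\le\Cs$. Monotonicity of $\cK_a(\cdot)$ gives $\Cs\le\Cm$. Now let $u$ be
feasible, and let $\V'_{-a}=\V_{-a}$ and $\mu'_a>\theta_a$. Only the sets containing $a$
contribute to \eqref{eq:soft}, and each of their divergences is at most $\KL(\V,\V')$.
Thus $\sum_{A\ni a}u_A\ge1/\cK_a(-a)$. Multiply by $\Delta_a$ and sum over $a\in\uN$.

(b) Take $\V'$ as in the definition of $\cK_a(\cS)$. Redraw the arms of
$\cN\setminus\{a\}$ from their conditional distribution given $Y_\cS$ under $\V$, and
call the result $\V''$. Then $\V''_{-a}=\V_{-a}$. By conditional independence, the same
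kernel maps $\V_{\cS\cup\{a\}}$ to $\V$. Hence
$\KL(\V,\V'')\le\KL(\V_{\cS\cup\{a\}},\V'_{\cS\cup\{a\}})$. This shows that
$\cK_a(-a)=\cK_a(\cS)$, and (a) concludes.

(c) Let $g(Y_{-a})=\E[\ell_a(Y_a)\mid Y_{-a}]$. The singular part
$\sigma=\nu_a^\star-\ell_a\nu_a$ has mass $s=\E[1-g(Y_{-a})]$. Define
\[
\V'=\ell_a(y_a)\V+s^{-1}\big[(1-g)\V_{-a}\big]\otimes\sigma,
\]
omitting the second term if $s=0$. Since $g\le1$, this is a probability distribution
with marginals $\V_{-a}$ and $\nu_a^\star$. Also
$\KL(\V,\V')\le-\E\log\ell_a(Y_a)=\cK_a$. Lemma~\ref{lem:raise} gives
$\cK_a(-a)\le\cK_a$, and (a) concludes.

(d) Let $R=\cS\cup\uN$ and fix $0<\tau<\min_{b\in\uN}1/(2\cK_b)$. For $\V'\in\cD_K$
with $\mu'_a\ge\theta_a$, set
\[
\Phi(\V')=\Big(\frac1{\cK_a}-\tau\Big)\KL(\nu_a,\nu'_a)+\tau\KL(\V_R,\V'_R)
+\tau\KL(\V_{R\setminus\{a\}},\V'_{R\setminus\{a\}}).
\]
The first two divergences are at least $\cK_a$, so $\inf\Phi\ge1$. Suppose that
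$\inf\Phi=1$. By lower semicontinuity and Lemma~\ref{lem:limit}, applied to the arms of
$R$, the infimum is attained. A minimizer satisfies
\[
\KL(\nu_a,\nu'_a)=\KL(\V_R,\V'_R)=\cK_a,\qquad
\V'_{R\setminus\{a\}}=\V_{R\setminus\{a\}} .
\]
Hence $\nu'_a\ge\ell_a\nu_a$. By the chain rule, the conditional distributions of $Y_R$
given $Y_a$ under $\V$ and $\V'$ agree $\nu_a$-almost surely. Therefore
$\V'_R\ge\ell_a(y_a)\V_R$. Integrating out $y_a$ gives
$\E[\ell_a(Y_a)\mid Y_{R\setminus\{a\}}]\le1$ almost surely, contrary to the hypothesis.

So there is $\gamma\in(0,1)$ with $\gamma\inf\Phi\ge1$. Put weight $\tau$ on $\uN$,
weight $\tau$ on $\uN\setminus\{a\}$, weight $\gamma(1/\cK_a-\tau)$ on $\{a\}$, and
weight $1/\cK_b-2\tau$ on $\{b\}$ for each $b\in\uN\setminus\{a\}$. Weights are added
when sets coincide. If $\mu'_a>\theta_a$, the left-hand side of \eqref{eq:soft} is at
least $\gamma\Phi(\V')\ge1$. If $\mu'_b>\theta_b$ for some other $b\in\cN$, then
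$b\in\uN$, and the sets containing $b$ have total weight $1/\cK_b$. So \eqref{eq:soft}
holds in this case too. The cost of these weights is
$\Cm-(1-\gamma)(1/\cK_a-\tau)\Delta_a<\Cm$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $\Delta=\Delta_a<1$ and $v=v_a(R)$. Let $Z=Y_a-m(Y_R)$, where $m$ is a version of
$\E[Y_a\mid Y_R]$ with values in $[0,1]$. Then $|Z|\le1$, $\E Z=0$ and $\E Z^2=v$. For
$0\le\lambda<1$ and $x\ge-\lambda$,
\begin{equation}\label{eq:log}
x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt\le\frac{x^2}{2(1-\lambda)} .
\end{equation}

Every $\V'$ in the definition of $\cK_a(R)$ has $\E'Z>\Delta$. Apply \eqref{eq:DV} to
$g=1+\lambda(\Delta-Z)$, which is the test function of \citet{HT10} with the residual in
place of the reward. With $s=v+\Delta^2$ and $\lambda=\Delta/(s+\Delta)$, inequality
\eqref{eq:log} gives
\[
\cK_a(R)\ge\lambda\Delta-\frac{\lambda^2s}{2(1-\lambda)}=\frac{\Delta^2}{2(s+\Delta)} .
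\]
Thus $\Delta/\cK_a(R)\le2v/\Delta+2\Delta+2\le2v/\Delta+4$.

The lower bound is trivial if $v\le\Delta$. Otherwise let $\lambda=\Delta/v$ and
$\V'=(1+\lambda Z)\V$. Then $\V'\in\cD_K$, $\V'_R=\V_R$ and $\mu'_a=\theta_a$. By
Lemma~\ref{lem:raise} and \eqref{eq:log},
\[
\cK_a(R)\le-\E\log(1+\lambda Z)\le\frac{\Delta^2}{2(v-\Delta)} .\qedhere
\]
\end{proof}

\section{Supplementary Proof for KL-UCB}\label{app:klucb}

Let $N_a(t)$ be the number of draws of arm $a$ up to time $t$, and $\hat\mu_a(t)$ their
average. We index the members of the exponential family by their means. The algorithm
of LKC computes $U_a(t)=\sup\{x:N_a(t)\KL(\hat\mu_a(t),x)\le f(t)\}$, where $f$ is
nondecreasing and $f(t)\sim\log t$. It then plays a distribution that would be optimal
if the means were the $U_a(t)$.

\begin{proof}[Proof of Proposition~\ref{prop:klucb}]
Fix $a\in\uN$ and $x\in(\theta_a,\mu_+)$. Call an arm $b$ \emph{inflated} at time $t$ if
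$b\notin\cL$ and $U_b(t)/c_b\ge x/c_a$. For $b\notin\cL$ we have
$\rho_b\le\rho^\star<x/c_a$. By the strong law of large numbers, almost surely for all
large $T$, an arm with at least $\log^2T$ draws is not inflated at any time $t\le T$.
Inflated arms are therefore drawn $O(\log^2T)$ times up to time $T$.

Suppose that $a$ is inflated at time $t$. The budget is spent in decreasing order of
$U_b(t)/c_b$, and $U_a(t)/c_a>\rho$. So either $a$ is drawn with probability one, or
the whole budget goes to arms that are inflated or belong to $\cL$. Since $c(\cL)<B$,
the conditional expectation of the number of inflated arms drawn is at least a positive
constant in both cases.

By the strong law for martingales with bounded increments, almost surely for all large
$T$ there is thus a time $t\in[T/2,T]$ with $U_a(t)<x$. At this time
$N_a(t)\KL(\hat\mu_a(t),x)>f(t)$. It follows that $N_a(T)\to\infty$, that
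$\hat\mu_a(T)\to\mu_a$, and that $\liminf_TN_a(T)/\log T\ge1/\KL(\mu_a,x)$ almost surely.
Apply Fatou's lemma, let $x\downarrow\theta_a$, and use \eqref{eq:dec}.
\end{proof}

\end{document}
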